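# Quantized Distributed Algorithms Cannot Converge Linearly to the Unquantized Limit under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cost function satisfying the Polyak–Łojasiewicz condition may have a continuum of minimizers, and a quantized algorithm need not end at the one its unquantized counterpart selects. We determine how fast a network with a finite data rate can approach that particular minimizer. For gradient descent, gradient tracking and the proportional integral algorithm, the optimal error after $k$ iterations is $\exp(-\Theta(\sqrt k))$. Thus linear convergence, which is attainable for some minimizer, is unattainable for this one. The lower bound allows arbitrary randomized coding and unlimited local computation. The matching algorithm is deterministic and keeps linear convergence of the cost values. For gradient descent we find the exponent up to absolute constants, on every connected graph and in every dimension at least two. For the minimizer selected by gradient flow, the optimal rate is only polynomial.

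## 1. Introduction

Agents that solve an optimization problem together can exchange only finitely many bits per iteration. An effective response is to quantize a prediction error on a shrinking scale. Li et al. (2011) used this device for average consensus. For strongly convex costs it preserves linear convergence to the exact minimizer (Magnússon et al., 2020), and Lin et al. (2022) studied the resulting trade-off between data rate and speed.

Xu et al. (2022) replaced strong convexity by the Polyak–Łojasiewicz (P–Ł) condition on the global cost. They obtained linear convergence for quantized gradient tracking and proportional integral algorithms. Wang et al. (2026) treat wider classes of compressors. Under the P–Ł condition the minimizer need not be unique, so these guarantees concern convergence to *some* minimizer. In the overparameterized models that motivate the condition, different minimizers make different predictions. The choice made by a gradient method, known as its implicit bias, is therefore a main object of study (Gunasekar et al., 2018; Li et al., 2022). This suggests a question: **can a finite data rate give linear convergence to the same minimizer as perfect communication?**

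Existing bit lower bounds do not answer it. Those of Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) concern finding any approximate minimizer, and they grow like $\log(1/\epsilon)$, which is compatible with linear convergence. Abelson (1980) bounded the number of real messages needed to evaluate a smooth function. Closest in spirit are Ahn et al. (2022), who measure how inexact gradients change the output of convex optimization methods, and Goldberg et al. (2013), who show that finding the equilibrium selected by a given algorithm can be PSPACE-complete. Neither paper considers communication. To our knowledge, the question above has not been studied.

**Table 1.** Targets and rates under a finite data rate.

| Reference | Target | Rate | Bits needed by every algorithm |
|---|---|---|---|
| Magnússon et al. (2020) | Unique minimizer | Linear | – |
| Tsitsiklis and Luo (1987); Korhonen and Alistarh (2021) | Unique minimizer | Linear | Order $\log(1/\epsilon)$ |
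| Xu et al. (2022) | Some minimizer | Linear | – |
| This paper | Unquantized limit | $\exp(-\Theta(\sqrt k))$ | Order $\log^2(1/\epsilon)$ |

We make three contributions.

(i) Theorem 1 gives a quantized algorithm that approaches the unquantized limit at rate $\exp(-c\sqrt k)$, while its cost values converge linearly.

(ii) Theorem 2 shows that no algorithm improves the order $\sqrt k$, even on a fixed random problem whose optimal set is known in advance. Linear convergence remains impossible for infinitely differentiable costs.

(iii) Theorem 3 determines how the exponent for gradient descent depends on the dimension, P–Ł constant, step size, data rate and graph. Theorem 4 shows that the optimal rate for gradient flow is polynomial.

Section 2 states the problem, and Section 3 describes the coding scheme. Sections 4 and 5 give the upper and lower bounds. Section 6 contains an example, and Section 7 concludes. Proofs are collected in the appendices.

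**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, and $\mathrm i$ is the imaginary unit. Constants in $O(\cdot)$, and thresholds implied by "large", may depend on the graph, dimension, P–Ł constant, data rate and reference method. Except in almost sure statements, they do not depend on the costs or the algorithm.

## 2. Problem Formulation

There are $n\ge2$ agents on an undirected graph $\mathcal G$. Agent $i$ holds a cost $f_i:\mathbb R^m\to\mathbb R$, where $m\ge2$. The global cost is $f=\frac1n\sum_if_i$, and all agents start at a common point $x^0$.

**Assumption 1.** $\mathcal G$ is connected. Its edge connectivity, the least number of edges in a cut, is denoted by $\lambda$.

**Assumption 2.** Each $\nabla f_i$ is $1$-Lipschitz, and $\|\nabla f_i(x^0)\|\le1$.

**Assumption 3.** The cost $f$ attains its minimum $f^\star$. For a given $\nu\in(0,1/8]$, it satisfies $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^\star)$ for all $x$.

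The two unit bounds in Assumption 2 are a choice of scale, under which $1/\nu$ is the condition number. Let $\mathcal F$ be the set of instances $(f_1,\dots,f_n)$ satisfying Assumptions 2 and 3.

The target minimizer is defined by an unquantized *reference method*
$$
r_i(t)=x^0-\sum_{l=0}^{t-1}\sum_{j=1}^nH_{ij}(t-l)\,\nabla f_j(r_j(l)),\tag{1}
$$
where $H(1),H(2),\dots$ are fixed $n\times n$ matrices.

**Assumption 4.**

(i) For some $\sigma\in(0,1]$ and all $t\ge1$, $H(t)\mathbf 1=H(t)^T\mathbf 1=\sigma\mathbf 1$.

(ii) There are $C_0>0$ and $\gamma\in(0,1)$ such that every instance in $\mathcal F$ has a minimizer $x^\circ$ with $\|r_i(t)-x^\circ\|\le C_0\gamma^t$ for all $i,t$.

We call $x^\circ$ the *unquantized limit*.

**Remark 1.** Gradient descent on $f$ with step size $\sigma\in(0,1]$ has $H_{ij}(t)=\sigma/n$. The standard descent estimate (Karimi et al., 2016) gives $f(r_i(t))-f^\star\le e^{-\sigma\nu t}/(2\nu)$. Since $\|\nabla f\|^2\le2(f-f^\star)$, summing the step lengths gives Assumption 4 with $C_0=4\nu^{-3/2}$ and $\gamma=e^{-\sigma\nu/2}$.

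**Remark 2.** Let $\boldsymbol L$ be the graph Laplacian acting on stacked vectors, and let $\boldsymbol g(t)$ stack the local gradients. Gradient tracking is
$$
\boldsymbol r(t+1)=(I-\beta\boldsymbol L)\boldsymbol r(t)-\sigma\boldsymbol u(t),\qquad \boldsymbol u(t+1)=(I-\beta\boldsymbol L)\boldsymbol u(t)+\boldsymbol g(t+1)-\boldsymbol g(t),
$$
with $\boldsymbol u(0)=\boldsymbol g(0)$. The proportional integral algorithm is
$$
\boldsymbol r(t+1)=(I-\xi\boldsymbol L)\boldsymbol r(t)-\varphi\boldsymbol u(t)-\sigma\boldsymbol g(t),\qquad \boldsymbol u(t+1)=\boldsymbol u(t)+\varphi\boldsymbol L\boldsymbol r(t),
$$
with $\boldsymbol u(0)=0$. Both are linear time-invariant systems driven by $\boldsymbol g$, so they have the form (1). Assumption 4(i) holds because the Laplacian has zero row and column sums.

With suitable gains, the squared consensus error plus the optimality gap decays geometrically, uniformly on $\mathcal F$. For gradient tracking, see Xu et al. (2022, Lemma 1 and Appendix D) with zero quantization error. For the proportional integral algorithm, see Yi et al. (2022). Each step of the average iterate is at most a constant times the square root of this quantity, which gives Assumption 4(ii).

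In an *algorithm with data rate $R$*, each agent sends a word of $R\ge1$ bits to each neighbor in every iteration. Its words and its estimate $x_i(k)$ after $k$ iterations may be any measurable functions of its entire cost $f_i$, the words received so far, and a shared random seed. All agents know $\mathcal G$, $\nu$, $x^0$ and the reference method. We want to determine
$$
e^\star(k)=\inf_{\text{algorithms}}\ \sup_{\mathcal F}\ \max_i\ \mathbb E\|x_i(k)-x^\circ\|.
$$

## 3. Encoder–Decoder Scheme for Network Summation

For $s>0$, let $Q_s[v]$ round every coordinate of $v\in\mathbb R^m$ to the nearest multiple of $s/\sqrt m$. Then $\|Q_s[v]-v\|\le s$, and $Q_s[v]$ is described by an integer vector. The next lemma uses the classical device of packing spanning trees to add such vectors exactly.

**Lemma 1.** Suppose that Assumption 1 holds and each agent has an integer vector in $[-2^\ell,2^\ell)^m$. Then all agents can learn the sum within $6m\ell/(\lambda R)+O(1)$ iterations, where the $O(1)$ term is independent of $\ell$.

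**Proof.** See Appendix B.

## 4. Distributed Replay Algorithm with Finite Data Rates

We begin with a property of the reference method.

**Lemma 2.** Under Assumption 4, $H_{ij}(t)\to\sigma/n$ for all $i,j$. In particular, $h=\sup_{i,j,t}|H_{ij}(t)|$ is finite and positive.

**Proof.** See Appendix C.

An early rounding error can move the limit along the optimal set, where later gradients do not correct it. Algorithm 1 therefore returns to $x^0$ repeatedly and recomputes the trajectory more accurately.

> **Algorithm 1. Quantized Distributed Replay Algorithm**
>
> **Initialization:** Every estimate equals $x^0$. Set $\mu=\sqrt{1-\nu/2}$.
>
> **For** $T=1,2,4,\dots$:
>
> **Replay:** Every agent computes $T$ steps of (1), for all indices $i$, with each gradient rounded by $Q_s$ at scale $s=e^{-2nhT}$. Call these iterates $\tilde r_i(t)$. The rounded gradients are shared by $n$ uses of Lemma 1 per step. For gradient descent one use suffices, since only their sum is needed.
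>
> **Refine:** Set $v(0)=\tilde r_1(T)$, $g_i(-1)=0$ and $s(l)=(C_0\gamma^T+e^{-nhT})\mu^l$. For as many communication iterations as the replay was allotted, run
> $$g_i(l)=g_i(l-1)+Q_{s(l)}[\nabla f_i(v(l))-g_i(l-1)],\qquad v(l+1)=v(l)-\frac1n\sum_ig_i(l),$$
> summing the quantized increments by Lemma 1.
>
> **Update:** Every agent takes the last computed $v(l)$ as its estimate until the next update.

The refinement phase uses the shrinking-scale encoder of Li et al. (2011), applied to gradients as in Magnússon et al. (2020).

**Theorem 1 (achievable rate).** Suppose that Assumptions 1–4 hold. There are $c,c'>0$, with $c$ independent of $R$, such that Algorithm 1 satisfies
$$
\|x_i(k)-x^\circ\|\le e^{-c\sqrt{Rk}},\qquad f(x_i(k))-f^\star\le e^{-c'k}
$$
for every $i$ and all large $k$. For gradient descent, one can take $c=\frac{\nu}{30}\sqrt{\sigma\lambda/m}$.

**Proof.** See Appendix D.

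## 5. Fundamental Limits with Finite Data Rates

A worst-case bound at each $k$ would still allow linear convergence with constants depending on the instance. The following theorem excludes that too.

**Theorem 2 (no linear convergence).** Suppose that Assumptions 1 and 4 hold. There are a constant $C$ and two probability distributions on $\mathcal F$ such that the following holds for every $R$ and every algorithm with data rate $R$.

(i) Under the first distribution, the costs are twice continuously differentiable. Almost surely, for all $i$ and all large $k$,
$$\|x_i(k)-x^\circ\|\ge e^{-C\sqrt{Rk}}.$$

(ii) Under the second distribution, the costs are infinitely differentiable. Almost surely, for all $i$ and all large $k$,
$$\|x_i(k)-x^\circ\|\ge e^{-C\sqrt{Rk\ln k}}.$$

In both cases, every local cost has the same fixed hyperplane as its set of minimizers.

**Proof.** See Appendix E.

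Theorems 1 and 2 give $e^\star(k)=\exp(-\Theta(\sqrt k))$ for every reference method satisfying Assumption 4.

**Remark 3.** Fix any parameters for either algorithm of Xu et al. (2022), including an arbitrarily large quantization level. Whenever their convergence guarantee applies, the iterates converge linearly to a point, by the argument of Remark 2. On the random problems of Theorem 2, that point almost surely differs from the unquantized limit. No redesign of the encoder can remove the discrepancy while keeping linear convergence of the iterates.

For gradient descent, the dependence on every parameter can be identified.

**Theorem 3 (sharp exponent).** Suppose that Assumption 1 holds and the reference method is gradient descent with step size $\sigma\in(0,1]$. There is an absolute constant $C$ such that, for all large $k$,
$$
\exp\Big(-C\nu\sqrt{\frac{\sigma\lambda Rk}{m}}\Big)\le e^\star(k)\le\exp\Big(-\frac{\nu}{30}\sqrt{\frac{\sigma\lambda Rk}{m}}\Big).
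$$

**Proof.** See Appendix F.

**Remark 4.** Take two agents, $\sigma=1$ and condition number $\kappa=1/\nu$. As $\epsilon\to0$, locating $x^\circ$ within $\epsilon$ takes $\Theta(m\kappa^2\log^2(1/\epsilon))$ bits. The familiar iteration count $\kappa\log(1/\epsilon)$ enters twice. It is the number of gradients that matter, and it is also the number of digits needed from each, because negative curvature can amplify an error at every step.

The exponent in Theorem 3 vanishes as $\sigma\to0$. In this limit the rate changes type.

**Theorem 4 (gradient flow).** Suppose that Assumption 1 holds. In the definition of $e^\star$, let $x^\circ$ be the limit of $\dot x=-\nabla f(x)$, $x(0)=x^0$. There is an absolute constant $C$ such that, for all large $k$,
$$
k^{-C\nu}\le e^\star(k)\le k^{-\nu/3}.
$$

**Proof.** See Appendix G.

**Remark 5.** The lower bounds make the reference method compute a long inner product of private vectors. The communication step, Lemma 3, is a form of the discrepancy method (Chor and Goldreich, 1988). Related bounds for high-precision inner products appear in Hatami et al. (2020) and Ghadiri et al. (2024). Encoding a computation in the small scales of a Lipschitz vector field is also a known idea (Kawamura, 2010). Here the field must be a gradient, split additively between agents, and satisfy a global P–Ł inequality in a fixed dimension.

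## 6. Illustrative Example

Let $n=m=2$ and $x=(\tau,z)$, and run gradient descent from $(1,0)$. Give both agents the cost $2\nu\tau^2$, so that $\tau(t)=q^t$ with $q=1-4\sigma\nu$. Near the point $(q^t,0)$, add a small term $A_tz$ to the first cost and a small term $B_tz^2/2$ to the second. The optimal set is still the line $\tau=0$, so finding a minimizer needs no communication. However,
$$
z^\circ=-\frac\sigma2\sum_{l\ge1}A_l\prod_{t>l}\Big(1-\frac\sigma2B_t\Big).
$$
If $A_t$ and $B_t$ decay geometrically, then $N$ digits of $z^\circ$ involve order $N$ private numbers from each agent, each to order $N$ digits. The appendices show that this count of $N^2$ bits cannot be avoided.

## 7. Conclusions

Under the P–Ł condition, a finite data rate permits linear convergence to the optimal set, but only the rate $\exp(-\Theta(\sqrt k))$ to the minimizer selected under perfect communication. We identified the exponent for gradient descent up to absolute constants, and showed that the rate for gradient flow is polynomial. The results are asymptotic in $k$, and the hard instances are neither convex nor analytic. We leave the optimal rates for those two classes open.

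## Appendix A. Useful Lemmas

### A.1 Communication across a cut

Split the agents into two groups. The costs of the first group depend on $a\in[-1,1]^d$, and those of the second on $b\in[-1,1]^d$. Suppose that at most $N$ bits cross the cut. For an integer $M\ge100$, put
$$
Z=\frac{\langle a,b\rangle}{d},\qquad\Gamma=2^N\Big(\frac{\pi d}{2M}\Big)^{d/2}.
$$

**Lemma 3.**

(i) Let $a,b$ be independent and uniform, let $Y$ be a real output of some agent, and let $u,v$ be measurable real functions. Then
$$\mathbb P\big(|Z+u(a)+v(b)-Y|\le M^{-2}\big)\le2/M+2\Gamma.$$

(ii) Let $M$ be even, and let the costs also depend on a public parameter $\theta\in[-\pi,\pi]$. Suppose some agent outputs $\operatorname{sgn}(Z-\theta)$ with probability at least $0.99$ for every $(a,b,\theta)$ with $|Z-\theta|\ge1/(100M)$. Then $M\Gamma\ge1/10$, that is,
$$
N\ln2\ge\frac d2\ln\frac{2M}{\pi d}-\ln(10M).\tag{2}
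$$

**Proof.** Take $a,b$ independent and uniform. If $|\alpha|,|\beta|\le1$ and $|\xi|\ge M$, then Cauchy–Schwarz and Plancherel give
$$
\big|\mathbb E\,\alpha(a)\beta(b)e^{\mathrm i\xi Z}\big|\le4^{-d}\,2^{d}\Big(\frac{2\pi d}{|\xi|}\Big)^{d/2}\le2^{-N}\Gamma.\tag{3}
$$
Fix the seed and $\theta$. The inputs producing a given transcript across the cut form a product set, and there are at most $2^N$ such sets. On each, an agent's output is a function of $a$ alone or of $b$ alone.

We use the Fejér kernel
$$
F(s)=\sum_{|l|<M}\Big(1-\frac{|l|}M\Big)e^{\mathrm ils}=\frac{\sin^2(Ms/2)}{M\sin^2(s/2)}.
$$
It has mean one over a period, satisfies $0\le F\le M$, and is at least $M/2$ for $|s|\le1/M$.

(i) Apply (3) to each nonzero frequency on each product set. This gives $\mathbb E\,F(M(Z+u+v-Y))\le1+M\Gamma$. Markov's inequality proves the claim.

(ii) Let
$$\psi(s)=F(s)\sin(2Ms)=\sum_{|l|<M}\Big(1-\frac{|l|}M\Big)\sin((2M+l)s).$$
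The weights with odd $l$ sum to $M/2$. Pairing $l$ with $-l$ gives
$$
\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{sgn}(\sin s)\,\psi(s)\,ds=\sum_{l\text{ odd}}\Big(1-\frac{|l|}M\Big)\frac{2}{\pi(2M+l)}\ge\frac1{2\pi}.
$$
Let $g(a,b,\theta)\in[-1,1]$ be the expected output sign. As $\theta$ varies, $s=Z-\theta$ covers one period. We have $|g-\operatorname{sgn}(\sin s)|\le0.02$ outside two exceptional sets. The first is $|s|<1/(100M)$, where $|\psi|\le M$. The second has length at most one and lies in $\pi\le|s|\le\pi+1$, where $|\psi|\le2/M$. Hence, for every $a,b$,
$$
\frac1{2\pi}\int_{-\pi}^{\pi}g\,\psi(Z-\theta)\,d\theta\ge\frac{1-0.04-4/M}{2\pi}-0.02>\frac1{10}.
$$
All frequencies of $\psi$ exceed $M$ in absolute value. So (3) gives $|\mathbb E\,g\,\psi(Z-\theta)|\le M\Gamma$ for each $\theta$. Averaging the last display over $a,b$ finishes the proof. ∎

### A.2 Admissible costs

Write $x=(\tau,y)\in\mathbb R\times\mathbb R^{m-1}$, and let $z$ be the first entry of $y$. Translate so that $x^0=(1,0)$.

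Call a function $p$ *admissible* if it vanishes for $\tau\notin(0,1)$, is infinitely differentiable on $\{\tau>0\}$, and there satisfies
$$
|p|\le\nu\tau^2,\qquad\|\nabla p\|\le\nu\tau,\qquad\|\nabla^2p\|\le1/2.
$$
A sum of two admissible functions with disjoint supports is admissible. All our instances have the form
$$
f_i=2\nu\tau^2+p_i,\qquad p_i\text{ admissible}.\tag{4}
$$

These instances belong to $\mathcal F$. Indeed, $\nabla p_i$ is continuous across $\tau=0$ and is $1/2$-Lipschitz on each side. Also $4\nu\le1/2$ and $\nabla f_i(x^0)=(4\nu,0)$. This gives Assumption 2. Moreover, $\nu\tau^2\le f_i\le3\nu\tau^2$ and $|\partial_\tau f|\ge3\nu|\tau|$. So Assumption 3 holds, and every $f_i$ is minimized exactly on $\{\tau=0\}$.

Fix an even, infinitely differentiable $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$. Put $\zeta(y)=\chi(\|y\|/2)$.

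For $B\in\mathbb R^{m-1}$, let $[B]$ be the symmetric matrix with first row and column $B$ and all other entries zero. Then $\|[B]\|\le2\|B\|$, and the first entry of $[B]y$ is $\langle B,y\rangle$.

### A.3 Encoding an inner product

Let $q=1-4\sigma\nu\in[1/2,1)$, $w_t=\sigma\nu q^t$ and $\chi_t(\tau)=\chi((\tau-q^t)/w_t)$. The $\chi_t$ have disjoint supports. Given $A_t,B_t\in\mathbb R^{m-1}$ with $A_0=B_0=0$, define
$$
p_1=\zeta(y)\sum_{t\ge1}\chi_t(\tau)\langle A_t,y\rangle,\qquad p_2=\frac{\zeta(y)}2\sum_{t\ge1}\chi_t(\tau)\,y^T[B_t]y,\tag{5}
$$
and $p_i=0$ for $i>2$. Put $\mathsf a=\sum_t\|A_t\|$ and $\mathsf b_J=\sum_{t\ge J}\|B_t\|$. Write $A_t^1$ for the first entry of $A_t$.

**Lemma 4.** There is $c_m>0$, depending only on $m$, such that the following holds whenever $\|A_t\|,\|B_t\|\le c_mw_t^2$ for all $t$.

(i) The functions (5) are admissible, and $r_i(t)=(q^t,y_i(t))$ for some $y_i(t)$.

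(ii) If $h\mathsf a\le1/4$ and $h\mathsf b_0\le1/4$, then the $z$-coordinate $z^\circ$ of $x^\circ$ is linear in $(A_t)$ for fixed $(B_t)$. If also $A_t=0$ for $t<J$, then
$$
\Big|\frac n\sigma z^\circ+\sum_tA_t^1-\sum_t\Big\langle B_t,\sum_{l<t}H_{21}(t-l)A_l\Big\rangle\Big|\le4h^2\mathsf a\,\mathsf b_J^2.\tag{6}
$$

**Proof.** (i) On the support of $\chi_t$ we have $w_t\le\frac87\nu\tau$. There, the derivatives of (5) of orders $0,1,2$ are bounded by $c_mw_t^2$, $c_mw_t$ and $c_m$, respectively, times a constant depending only on $m$. A small $c_m$ therefore gives admissibility.

At $\tau=q^l$, every $\partial_\tau p_j$ vanishes. By induction and Assumption 4(i), the first coordinate of $r_i(t)$ is $1-4\sigma\nu\sum_{l<t}q^l=q^t$.

(ii) As long as the earlier $y_j(l)$ lie in the unit ball, (1) reads
$$
y_i(t)=-\sum_{l<t}\big(H_{i1}(t-l)A_l+H_{i2}(t-l)[B_l]y_2(l)\big).\tag{7}
$$
Induction gives $\|y_i(t)\|\le h\mathsf a+2h\mathsf b_0\cdot2h\mathsf a\le2h\mathsf a\le1/2$. Thus (7) always holds, and its solution is linear in $(A_t)$.

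Average (7) over $i$, use the column sums of $H$, and let $t\to\infty$. This gives
$$
\frac n\sigma z^\circ=-\sum_t\big(A_t^1+\langle B_t,y_2(t)\rangle\big).
$$
If $A_t=0$ for $t<J$, then $y_2(t)=0$ for $t\le J$. By (7), $y_2(t)$ then differs from $-\sum_{l<t}H_{21}(t-l)A_l$ by at most $4h^2\mathsf a\,\mathsf b_J$. Substitution proves (6). ∎

### A.4 Amplifying a small displacement

Let $\phi(u)=\int_0^uv\chi(v)\,dv$. For $\tau_*\in(0,1]$ and $z_*\in\mathbb R$, define
$$
P(\tau,y)=-\eta\,\chi(\tau/\tau_*)\,(\nu\tau)^2\,\phi\Big(\frac{z-z_*}{\nu\tau}\Big)\quad(\tau>0),\qquad P=0\quad(\tau\le0).
$$

**Lemma 5.** For a sufficiently small absolute constant $\eta\in(0,1]$, the function $P$ is admissible. Suppose that $f=2\nu\tau^2+P$ on $\{\tau\le\tau_*\}$. Start gradient descent with $\sigma\le1$, or gradient flow, at a point with $\tau=\tau_*$ and $z-z_*=\Delta$, where $0<|\Delta|\le1$. Then $z^\circ-z_*$ has the sign of $\Delta$, and
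$$
|z^\circ-z_*|\ge\frac{\nu\tau_*}{30}\,|\Delta|^{20\nu/\eta}.\tag{8}
$$

**Proof.** Put $G(s,v)=s^2\phi(v/s)$ and $u=v/s$. The first derivatives of $G$ are $s(2\phi-u\phi')$ and $s\phi'$. Its second derivatives are $2\phi-2u\phi'+u^2\phi''$, $\phi'-u\phi''$ and $\phi''$.

Now $\phi'$ has compact support, and $\tau\le\tau_*$ on the support of $P$. It follows that
$$|P|\le C\eta\nu^2\tau^2,\qquad\|\nabla P\|\le C\eta\nu\tau,\qquad\|\nabla^2P\|\le C\eta$$
for an absolute constant $C$. This proves admissibility.

Each gradient step multiplies $\tau$ by a number in $[1-5\sigma\nu,1-3\sigma\nu]$, and $1-5\sigma\nu\ge\max\{3/8,e^{-10\sigma\nu}\}$. The step multiplies $z-z_*$ by
$$
1+\sigma\eta\,\chi(\tau/\tau_*)\,\chi\big((z-z_*)/(\nu\tau)\big)\ge1.
$$
So the sign of $z-z_*$ is preserved, and its modulus never decreases.

When $\tau$ first becomes at most $\tau_*/2$, it is at least $3\tau_*/16$. Let $t\ge0$ be the number of further steps until $|z-z_*|>\nu\tau/2$. During these steps the multiplier is $1+\sigma\eta\ge e^{\sigma\eta/2}$. If $t\ge1$, then $e^{\sigma\eta(t-1)/2}|\Delta|\le1$. Hence, whether or not $t\ge1$, at the end of these steps
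$$
\tau\ge\frac3{16}\cdot\frac38\,\tau_*|\Delta|^{20\nu/\eta}.
$$
At that time $|z-z_*|>\nu\tau/2$, which gives (8).

For the flow, $\tau$ decays at an exponential rate between $3\nu$ and $5\nu$. Once $\tau\le\tau_*/2$, the modulus $|z-z_*|$ grows at rate $\eta$ until it is at least $\nu\tau/2$. This takes time at most $\eta^{-1}\ln(1/|\Delta|)$. Therefore $|z^\circ-z_*|\ge\frac14\nu\tau_*|\Delta|^{5\nu/\eta}$, which implies (8). ∎

## Appendix B. Proof of Lemma 1

Every $2\lambda'$-edge-connected graph has $\lambda'$ edge-disjoint spanning trees (Nash-Williams, 1961; Tutte, 1961). So $\mathcal G$ has $\lambda'=\max\{1,\lfloor\lambda/2\rfloor\}\ge\lambda/3$ such trees.

Each agent adds $2^\ell$ to its entries and cuts each entry into $\lambda'$ blocks of $\lceil(\ell+1)/\lambda'\rceil$ bits, one block per tree. It pads every block with $\lceil\log_2n\rceil$ leading zeros. It then concatenates the $m$ blocks assigned to each tree into one integer.

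Along each tree, these integers are added toward a root, least significant bits first. Every agent keeps its carry and forwards $R$ bits per iteration. The root then sends the result back down the tree. Each pass takes at most $m\ell/(\lambda'R)+O(1)$ iterations. The padding prevents overflow between blocks, so every agent can reconstruct the sum. ∎

## Appendix C. Proof of Lemma 2

Use (5) with agent $j$ in the role of agent 1. Take a single small nonzero vector $A_1$, and let all other $A_t$ and all $B_t$ vanish. By Lemma 4(i), whose proof does not use $h$, the instance belongs to $\mathcal F$ and $y_i(t+1)=-H_{ij}(t)A_1$.

By Assumption 4(ii), these vectors have a limit independent of $i$. By Assumption 4(i), their average over $i$ is $-(\sigma/n)A_1$. Hence $H_{ij}(t)\to\sigma/n$. ∎

## Appendix D. Proof of Theorem 1

*Replay.* Let $\delta_t=\max_i\|\tilde r_i(t)-r_i(t)\|$. Smoothness gives $\delta_t\le nh\sum_{l<t}(\delta_l+s)$. By induction, $\delta_t+s\le s(1+nh)^t\le e^{-nhT}$ for $t\le T$. Therefore
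$$
\|v(0)-x^\circ\|\le\varepsilon_T:=C_0\gamma^T+e^{-nhT}.
$$
All local gradients encountered have norm at most $2+2C_0$, so Lemma 1 applies with $\ell\le3nhT+O(1)$. For gradient descent, we allot the replay
$$
K_T=\frac{18m\sigma T^2}{\lambda R}+O(T)
$$
iterations. For a general reference method, $\sigma$ in this expression is replaced by $n^2h$.

*Refinement.* We have $\|g_i(l)-\nabla f_i(v(l))\|\le s(l)$. Smoothness and the P–Ł inequality give
$$
f(v(l+1))-f^\star\le(1-\nu)\big(f(v(l))-f^\star\big)+s(l)^2/2.
$$
Since $f(v(0))-f^\star\le\varepsilon_T^2/2$ and $\mu^2=1-\nu/2$, induction yields
$$
f(v(l))-f^\star\le s(l)^2/\nu,\qquad\|v(l+1)-v(l)\|\le\big(1+\sqrt{2/\nu}\big)s(l).
$$
For $l\ge1$, the quantizer input therefore has norm at most $(2+\sqrt{2/\nu})s(l)/\mu$, and the step takes $O(1)$ iterations. The step $l=0$ takes $O(T)$ iterations. So the phase completes $\Omega(T^2)$ steps. Its output is within $O(\varepsilon_T)$ of $x^\circ$ and has optimality gap $e^{-\Omega(T^2)}$.

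*Timing.* Let $T$ index the last epoch completed by iteration $k$. Then $k\le2(K_1+K_2+K_4+\dots+K_{2T})$. For large $k$, this makes $T$ at least a constant, independent of $R$, times $\sqrt{Rk}$. Both estimates follow.

For gradient descent, $k\le192m\sigma T^2/(\lambda R)+O(T)$. Hence $\sigma T\ge\frac1{14}\sqrt{\sigma\lambda Rk/m}$ for large $k$. Since $\varepsilon_T=O(e^{-\sigma\nu T/2})$, the stated value of $c$ is valid. ∎

## Appendix E. Proof of Theorem 2

*The distributions.* By Lemma 2, there is a least $t_0\ge1$ with $H_{21}(t_0)\ne0$. For each $j\ge j_0$, put
$$
J=2^j,\qquad d=(m-1)(J-t_0),\qquad\rho_j=e^{-\omega_jJ}.
$$
In case (i), $\omega_j=\omega$ is a constant. In case (ii), $\omega_j=j$. The constants $\omega$ and $j_0$ are chosen below.

Call $J\le t<2J$ the $j$th window. Independently for each window, draw independent uniform vectors $a=(a_t)$ and $b=(b_t)$ in $[-1,1]^d$, with blocks indexed by $J+t_0\le t<2J$. Define $B_t$ for these $t$, and $A_l$ for $J\le l<2J-t_0$, by
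$$
B_t=\rho_jb_t,\qquad\sum_{l=J}^{t-t_0}H_{21}(t-l)A_l=\rho_ja_t.\tag{9}
$$
All remaining $A_t$ and $B_t$ are zero. The costs are given by (4) and (5).

The system (9) is triangular, with diagonal $H_{21}(t_0)$ and entries bounded by $h$. By forward substitution, the sums of $\|A_t\|$ and of $\|B_t\|$ over the window are at most $\varepsilon_j=D^J\rho_j$, where $D\ge2$ is independent of $j$ and $\omega$.

Take $\omega=6\ln(2D)$ and $j_0\ge\omega$. In both cases,
$$
\varepsilon_j\le64^{-J},\qquad\varepsilon_{j+1}\le\varepsilon_j^2,\qquad\varepsilon_j^3\le8^{-J}\rho_j^{5/2}.\tag{10}
$$
Within the window, $w_t\ge\sigma\nu4^{-J}$. So the hypotheses of Lemma 4 hold once $j_0$ is large.

On the part of the support belonging to window $j$, derivatives of (5) of order $\ell$ are $O(\varepsilon_j4^{\ell J})$. This tends to zero for $\ell\le2$ in case (i), and for every fixed $\ell$ in case (ii). The costs therefore have the stated smoothness across $\tau=0$.

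*One window.* Condition on all windows except the $j$th. By linearity, $z^\circ$ is the sum of two contributions. The contribution of the $A_t$ outside the window is a function of $b$ alone.

To the contribution of the $A_t$ inside the window, apply (6) with $\mathsf a\le\varepsilon_j$ and $\mathsf b_J\le2\varepsilon_j$. By (9), the terms of the double sum with $t<2J$ total $\rho_j^2\langle a,b\rangle$. The terms with $t\ge2J$ total at most $h\varepsilon_j\mathsf b_{2J}\le2h\varepsilon_j^3$ in modulus. Using (10), for large $j$ we obtain
$$
\Big|\frac{nz^\circ}{\sigma\rho_j^2d}-Z-u(a)-v(b)\Big|\le\frac12\rho_j^{1/2}
$$
for some measurable functions $u,v$.

Let $Y$ be the $z$-coordinate of $x_i(k)$ multiplied by $n/(\sigma\rho_j^2d)$, and let $M=\lfloor\rho_j^{-1/4}\rfloor$. If $\|x_i(k)-x^\circ\|\le\rho_j^3$ and $j$ is large, then
$$|Z+u(a)+v(b)-Y|\le\rho_j^{1/2}\le M^{-2}.$$

Separate agent 1 from the others, so that $N\le2nRk$. For large $j$, we have $\frac d2\ln\frac{2M}{\pi d}\ge\omega_jJ^2/20$. Consequently, for
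$$
k\le k_j:=\frac{\omega_jJ^2}{80nR},
$$
we have $\Gamma\le e^{-\omega_jJ^2/40}$. Lemma 3(i) then gives $\mathbb P(\|x_i(k)-x^\circ\|\le\rho_j^3)\le3/M$. This bound is uniform in the conditioning.

*All windows.* The series $\sum_j3nk_j/\lfloor\rho_j^{-1/4}\rfloor$ converges. By the Borel–Cantelli lemma, almost surely, for all large $j$, every agent has error greater than $\rho_j^3$ at every $k\le k_j$.

Given a large $k$, choose $j$ with $k_{j-1}<k\le k_j$. Since $k_j\le8k_{j-1}$,
$$
\ln\rho_j^{-3}=3\omega_jJ\le3\sqrt{640\,n\,\omega_jRk}.
$$
In case (i), $\omega_j$ is constant. In case (ii), $\omega_j=j\le\ln k$ for large $k$. Both claims follow. ∎

## Appendix F. Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound, label the agents so that 1 and 2 lie on opposite sides of a minimum cut. Then $N=2\lambda Rk$ and $h=\sigma/n$. Put
$$
J=\Big\lceil2\sqrt{\frac{\lambda Rk}{\sigma m}}\Big\rceil,\quad d=(m-1)J,\quad M=2\lceil e^{2\sigma J}\rceil,\quad\rho=M^{-2},\quad S=h^2\rho^2d.
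$$
For $a=(a_1,\dots,a_J)$ and $b=(b_1,\dots,b_J)$ in $[-1,1]^d$, set $a_0=a_{J+1}=0$ and
$$
A_t=\rho(a_t-a_{t-1})\quad(1\le t\le J+1),\qquad B_{t+1}=\rho b_t\quad(1\le t\le J).
$$
All other $A_t$ and $B_t$ vanish.

We have $q\ge e^{-8\sigma\nu}\ge e^{-\sigma}$ and $\rho\le e^{-4\sigma J}$. So Lemma 4 applies for large $k$, with $\mathsf a\le2\rho d$ and $\mathsf b_0\le\rho d$. Also $\sum_tA_t=0$ and $\sum_{l\le t}A_l=\rho a_t$. The coordinate $z$ is constant from step $J+2$ onward. Thus (6) gives
$$
|z(J+2)/S-Z|\le8h\rho d^2\le\frac1{200M}.\tag{11}
$$

Now add $P$ to every local cost, with $\tau_*=q^{J+2}$ and $z_*=S\theta$. Its support is disjoint from those of $p_1$ and $p_2$. The instance therefore remains in $\mathcal F$, and the iterates up to step $J+2$ are unchanged.

Suppose that $|Z-\theta|\ge1/(100M)$. By (11), $\Delta=z(J+2)-S\theta$ has the sign of $Z-\theta$. For large $k$, it also satisfies $1\ge|\Delta|\ge S/(200M)\ge M^{-6}$. By Lemma 5, $z^\circ-S\theta$ has the same sign, and for large $k$,
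$$
|z^\circ-S\theta|\ge\frac\nu{30}\,q^{J+2}M^{-120\nu/\eta}\ge100\,e^{-C_1\sigma\nu J},\qquad C_1=9+\frac{240}\eta.
$$

Assume that some algorithm has expected error at most $e^{-C_1\sigma\nu J}$ on all of $\mathcal F$. An agent can compare the $z$-coordinate of its estimate with $S\theta$. By Markov's inequality, this gives $\operatorname{sgn}(Z-\theta)$ with probability at least $0.99$. Then (2), together with $m-1\ge m/2$, yields
$$
N\ln2\ge(1-o(1))(m-1)\sigma J^2\ge(1-o(1))N.
$$
This is false for large $k$. Hence $e^\star(k)\ge e^{-C_1\sigma\nu J}$, which proves the theorem with $C=3C_1$. ∎

## Appendix G. Proof of Theorem 4

*Upper bound.* Along the flow, $f(x(s))-f^\star\le e^{-2\nu s}/(2\nu)$. Hence $\|\dot x(s)\|\le\nu^{-1/2}e^{-\nu s}$. The limit therefore exists, and $\|x(s)-x^\circ\|\le\nu^{-3/2}e^{-\nu s}$.

In epoch $j$, run $T=\lceil2^{j-1}j\ln2\rceil$ gradient steps from $x^0$ with step size $\sigma=2^{-j}$. Round the local gradients by $Q_\sigma$ and add them by Lemma 1.

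The distance $\delta_t$ between the $t$th iterate and $x(\sigma t)$ satisfies $\delta_{t+1}\le(1+\sigma)\delta_t+O(\sigma^2)$. So $\delta_t=O(\sigma e^{\sigma T})=O(2^{-j/2})$ for $t\le T$. The gradients thus stay bounded, and the last iterate is within $O(2^{-\nu j/2})$ of $x^\circ$.

The epoch takes $O(j^22^j)$ iterations. At iteration $k$, the last completed epoch therefore has $2^j=\Omega(k/\ln^2k)$. Its error is at most $k^{-\nu/3}$ for large $k$.

*Lower bound.* Put $J=k$, $d=(m-1)J$, $M=2J^2$ and $\rho=J^{-7}$. The functions
$$\psi_t(\tau)=\chi\big(4J(\tau-1/2)-2t+1\big),\qquad1\le t\le J,$$
have disjoint supports in $(1/2,1)$. For $a,b\in[-1,1]^d$, let $\alpha=\sum_ta_t\psi_t$ and $\beta=\sum_tb_t\psi_t$. Define
$$
p_1=4n\nu\rho\,\tau\,\zeta(y)\langle\alpha'(\tau),y\rangle,\qquad p_2=-2n\nu\rho\,\tau\,\zeta(y)\,y^T[\beta(\tau)]y,
$$
and $p_i=0$ for $i>2$. Their derivatives up to order two are $O(\rho J^3)$, so they are admissible for large $k$.

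Along the flow, $\tau$ decreases strictly and can serve as the independent variable. While $\tau\in[1/2,1]$ and $\|y\|\le1$, we have $\partial_\tau f=4\nu\tau(1+\delta)$ with $\delta=O(\rho J^2\|y\|)$. Therefore
$$
\frac{dy}{d\tau}=\frac{\rho(\alpha'-[\beta]y)}{1+\delta},\qquad y|_{\tau=1}=0.
$$
It follows that $\|y\|=O(\rho J)$, so $y$ stays in the unit ball and $\delta=O(\rho^2J^3)$. Integrating gives $y=\rho\alpha+O(\rho^2J)$.

Substitute this into the first component of the equation and integrate again, using $\alpha(1/2)=\alpha(1)=0$. We obtain
$$
z|_{\tau=1/2}=\rho^2\int_{1/2}^1\langle\alpha,\beta\rangle\,d\tau+O(\rho^3J^4)=S\big(Z+O(J^{-3})\big),
$$
where $S=\frac14(m-1)\rho^2\int\chi^2$. For large $k$, the $O(J^{-3})$ term is at most $1/(200M)$ in modulus.

Add $P$ to every cost, with $\tau_*=1/2$ and $z_*=S\theta$. If $|Z-\theta|\ge1/(100M)$, the displacement $\Delta$ at $\tau=1/2$ has the sign of $Z-\theta$, and $1\ge|\Delta|\ge J^{-17}$. For large $k$, Lemma 5 then gives
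$$
|z^\circ-S\theta|\ge\frac\nu{60}J^{-340\nu/\eta}\ge100\,k^{-C\nu},\qquad C=1+\frac{340}\eta.
$$
As in Appendix F, an expected error of at most $k^{-C\nu}$ would imply (2) for any cut separating agents 1 and 2. The right side of (2) is of order $k\ln k$, whereas $N=O(k)$. This contradiction proves the lower bound. ∎
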